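# On the Rademacher Theorem for η-Lipschitz Functions: A Sharp Logarithmic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansari and Yao asked for a Rademacher theorem for functions which are locally Lipschitz with respect to a kernel $\eta$ on $\mathbb R^n$. We study how large $\eta$ can be when such a theorem holds. Let $d_\eta$ be the chain distance generated by $\|\eta\|$, and let $r=\|x-z\|$. With no regularity assumption on $\eta$, we prove that the theorem can hold only if $d_\eta(x,z)=o(r\log(1/r)(\log\log(1/r))^\alpha)$ at almost every $z$, for every $\alpha>1/2$. For $n\ge2$, we construct a discontinuous skew kernel which shows that $\alpha=1/2$ is not admissible. For every $n$, we also construct continuous skew kernels which show that the power of $\log(1/r)$ cannot be lowered.

**Key Words.** Rademacher theorem, η-Lipschitz functions, subinvex functions, random partitions, expanders.

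## 1. Introduction and Preliminaries

In the theory of invex and subinvex functions, the difference $x-z$ is replaced by a kernel $\eta:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$; see Refs. 1–2. A function $g:\mathbb R^n\to\mathbb R$ is called locally Lipschitz with respect to (wrt) $\eta$ iff every point has a neighborhood on which, for some constant $L$,

$$|g(x)-g(z)|\le L\|\eta(x,z)\|. \tag{1}$$

In Ref. 2, Ansari and Yao used this class to relate vector variational-like inequalities to vector optimization, and they proposed extending the Rademacher theorem to it for a fixed $\eta$. We say that $\eta$ has the *Rademacher property* iff every function which is locally Lipschitz wrt $\eta$ is differentiable almost everywhere (a.e.).

By the Stepanov theorem, this property holds if $\|\eta(x,z)\|=O(\|x-z\|)$ as $x\to z$, for a.e. $z$. This covers the kernels in the main theorems of Ref. 2, which are affine in one argument and skew, that is, $\eta(x,z)=-\eta(z,x)$. The Takagi function shows that the property fails if $\|\eta(x,z)\|=r\log(1/r)$ for all small $r=\|x-z\|$. We ask how far beyond the Stepanov condition a kernel with the Rademacher property can go.

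The relevant size of $\eta$ is the chain distance

$$d_\eta(x,z):=\inf\sum_{i=1}^m\min\{\|\eta(x_{i-1},x_i)\|,\|\eta(x_i,x_{i-1})\|\},$$

where $m\ge0$, $x_0=x$, $x_m=z$. It is a pseudometric, and (1) holds for all $x,z$ iff $g$ is $L$-Lipschitz for $d_\eta$. If $\|\eta\|$ is a metric, then $d_\eta=\|\eta\|$. For small $r>0$, put

$$\omega_\alpha(r):=r\log(1/r)\,(\log\log(1/r))^\alpha .$$

Our main result (Theorem 3.2) is that, for $n\ge2$, the Rademacher property implies

$$\limsup_{x\to z}\frac{d_\eta(x,z)}{\omega_\alpha(\|x-z\|)}<\infty,\qquad\text{for a.e. }z, \tag{2}$$

iff $\alpha>1/2$. Thus, although each $d_\eta$-Lipschitz function is then differentiable a.e., their common modulus of continuity can be superlinear a.e., and we find the exponents of both logarithms in the possible excess. The extremal kernel is discontinuous. In Section 4, we show that continuous skew kernels with the Rademacher property can violate (2) at every point when $\alpha<-1$.

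The closest earlier work concerns the variation of a curve in a metric space. Bakhtin (Ref. 3) and Oleinik and Tyulenev (Ref. 4) proved that a continuous curve has bounded variation iff all its compositions with real Lipschitz functions do. Stolyarov and Tyulenev (Ref. 5) showed that this fails for discontinuous curves, by concentration of measure and by martingale orthogonality on a Laakso space (Ref. 6). Our examples build on these two ideas, and Section 4 shows that, for pointwise Lipschitz regularity, continuity does not restore the equivalence. In Ref. 7, the detection of variation is characterized by random Lipschitz functions.

The factor $\log(1/r)$ comes from the embedding theorem of Bourgain (Ref. 8) and its sharpness on expanders (Ref. 9). We group scales doubly exponentially, as is done for prioritized embeddings in Ref. 10. Adding the groups by the triangle inequality gives only $\alpha>1$. The step to $\alpha>1/2$ is Proposition 2.4.

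We write $|A|$ for Lebesgue measure, $\#A$ for cardinality, and $B(y,t)$ for a closed ball. We use freely the McShane theorem: a real Lipschitz function on a subset of a pseudometric space extends to the whole space with the same constant and the same bounds. We also need the following results.

**Theorem 1.1.** (Stepanov) See Ref. 11, 3.1.9. Any $g:\mathbb R^n\to\mathbb R$ is differentiable at a.e. point of

$$S(g):=\Big\{z:\limsup_{x\to z}|g(x)-g(z)|/\|x-z\|<\infty\Big\}.$$

**Theorem 1.2.** See Ref. 12, Lemma 3.1. Let $Y$ be a finite metric space and $\Delta>0$. There is a random partition $\mathcal P$ of $Y$ into sets of diameter at most $\Delta$ such that, $\forall y\in Y$ and $0<t\le\Delta/8$,

$$\Pr[B(y,t)\subseteq\mathcal P(y)]\ge\big(\#B(y,\Delta/8)/\#B(y,\Delta)\big)^{16t/\Delta},$$

where $\mathcal P(y)$ is the part containing $y$.

**Theorem 1.3.** (Margulis, Gabber–Galil) See Ref. 13, Section 8. There is $\lambda_0<1$ such that, for every integer $q\ge2$, there is an 8-regular multigraph on $q^2$ vertices, loops allowed, whose normalized adjacency operator has $L^2$ norm at most $\lambda_0$ on functions of mean zero.

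The next proposition reduces the construction of kernels to that of metrics.

**Proposition 1.1.** Let $m\le n$, and let $d$ be a metric on $\mathbb R^m$ such that $S(g)$ has full measure for every $g$ which is 1-Lipschitz for $d$. Extend $d$ to $\mathbb R^m\times\mathbb R^{n-m}$ by taking its maximum with the Euclidean distance of the second components. Then

$$\eta(x,z):=d(x,z)\frac{x-z}{\|x-z\|},\qquad\eta(z,z):=0,$$

is skew, has the Rademacher property, and satisfies $d_\eta=\|\eta\|=d$. It is continuous if $d$ is.

**Proof.** Only the Rademacher property needs proof. By the McShane theorem and a countable covering, it suffices to treat a function $g$ which is 1-Lipschitz for $d$ on $\mathbb R^n$. The set $S(g)$ is the union over $j\in\mathbb N$ of the sets

$$\{z:|g(x)-g(z)|\le j\|x-z\|\text{ whenever }\|x-z\|<1/j\}.$$

Each of them is closed: if its points $z_i$ tend to $z$ and $\|x-z\|<1/j$, then eventually $|g(x)-g(z)|\le j\|x-z_i\|+j\|z-z_i\|$. Since $g$ is 1-Lipschitz in the second component, every section of $S(g)$ parallel to $\mathbb R^m$ has full measure. The Fubini theorem and Theorem 1.1 finish the proof. □

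## 2. Necessary Condition for the Rademacher Property

In this section, $\eta$ has the Rademacher property, $d:=\min\{d_\eta,1\}$, and $Q$ is an open unit cube. Lipschitz constants of functions on $\mathbb R^n$ refer to $d$. We do not assume that $d$ is measurable.

A *packing* is a finite family of pairs $(z_i,x_i)$, with $r_i:=\|x_i-z_i\|>0$, such that the closed Euclidean balls $B_i$ of center $z_i$ and radius $r_i$ are disjoint and lie in $Q$. At most $C(n)\rho^{-n}$ of its pairs have $r_i>\rho$. The *weight* of a subfamily is the sum of the corresponding $|B_i|$. A function $g$ *detects* a pair iff $|g(x_i)-g(z_i)|\ge r_i$.

We begin with a form of the Banach continuity principle.

**Proposition 2.1.** For every $\varepsilon>0$, there is $\lambda>0$ such that, in any packing, the pairs detected by a $\lambda$-Lipschitz function have weight at most $\varepsilon$.

**Proof.** Consider the Banach space of Lipschitz functions vanishing at a fixed point, normed by $\operatorname{Lip}g$. For $z\in Q$, put

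$$g^*(z):=\sup_{x\in Q\setminus\{z\}}|g(x)-g(z)|/\|x-z\|.$$

As in Proposition 1.1, the sets $\{g^*\le t\}$ are closed in $Q$. Since $g$ is bounded and differentiable a.e., $g^*$ is finite a.e. Hence, the sets

$$\{g:|\{g^*>t\}|\le\varepsilon/2\},\qquad t\in\mathbb N,$$

cover the space. They are closed by the Fatou lemma. By the Baire theorem, one of them contains a closed ball, of center $g_0$ and radius $\delta>0$.

Since $g^*\le(g_0+g)^*+g_0^*$, we get $|\{g^*>2t\}|\le\varepsilon$ whenever $\operatorname{Lip}g\le\delta$. Thus, $|\{g^*>1/4\}|\le\varepsilon$ whenever $\operatorname{Lip}g\le\lambda:=\delta/(8t)$. If $g$ detects $(z_i,x_i)$ and $y\in B_i$, then

$$r_i\le g^*(y)(\|x_i-y\|+\|z_i-y\|)\le3r_i\,g^*(y).$$

Therefore, $B_i\subseteq\{g^*>1/4\}$. □

Put $\rho_k:=2^{-2^k}$, so that $\rho_{k+1}=\rho_k^2$. A pair $(z,x)$ has *level* $k$ iff $\rho_{k+1}<\|x-z\|\le\rho_k$. The next proposition treats one level. Its proof adapts the partition approach of Ref. 14 to the Bourgain theorem.

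**Proposition 2.2.** Let $M>0$. Suppose that all pairs of a packing have level $k$ and satisfy $d(x_i,z_i)\ge2^kMr_i$. Then, there is $g:\mathbb R^n\to[0,12\rho_k]$, with $\operatorname{Lip}g\le C_0/M$, such that

$$|g(x_i)-g(z_i)|\ge3r_i \tag{3}$$

for pairs carrying at least $1/6$ of the weight. Here, $C_0$ depends only on $n$.

**Proof.** Let $(Y,d)$ consist of the points $x_i,z_i$, with points at distance zero identified. Then, $\log\#Y\le C(n)2^k$. Put $T:=2^kM$ and, for $2^k<j\le2^{k+1}$,

$$\Delta_j:=2^{-j}T,\qquad \xi_j(u):=1+\log\frac{\#B(u,\Delta_j)}{\#B(u,\Delta_j/8)}.$$

Let $\mathcal P_j$ be given by Theorem 1.2 with $\Delta=\Delta_j$. Call $u$ *$j$-padded* iff $B(u,\Delta_j/(16\xi_j(u)))\subseteq\mathcal P_j(u)$. This has probability at least $\exp(-1)>1/3$. For $P\in\mathcal P_j$, let

$$f_{j,P}(y):=\max\{(\Delta_j-16\xi_j(u)d(y,u))_+:u\in P\text{ is $j$-padded}\},$$

where $\max\emptyset=0$. This function vanishes outside $P$, is at most $\Delta_j$, and equals $\Delta_j$ at the $j$-padded points of $P$. With independent fair coins $\tau_{j,P}\in\{0,1\}$, put

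$$F:=\sum_{j,P}\tau_{j,P}f_{j,P}.$$

Then, $0\le F\le T\rho_k$.

If $f_{j,P}(y)>0$, then $P=\mathcal P_j(y)$, and a maximizing $u$ satisfies $d(y,u)\le\Delta_j/16$. Using the same $u$ to bound $f_{j,P}(y')$ from below, we get

$$F(y)-F(y')\le16\,d(y,y')\sum_j\Big(1+\log\frac{\#B(y,2\Delta_j)}{\#B(y,\Delta_j/16)}\Big).$$

The sum telescopes and is at most $2^k+5\log\#Y$. Hence, $\operatorname{Lip}F\le C(n)2^k$ for every outcome.

Given $i$, choose $j$ with $2^{-j}<r_i\le2^{1-j}$. Then $d(x_i,z_i)>\Delta_j$, so $x_i\notin\mathcal P_j(z_i)$. If $z_i$ is $j$-padded, changing the coin of $\mathcal P_j(z_i)$ changes $F(z_i)-F(x_i)$ by $\Delta_j$. Thus, with probability at least $1/6$,

$$|F(z_i)-F(x_i)|\ge\Delta_j/2\ge Tr_i/4.$$

For some outcome, this holds on $1/6$ of the weight. We extend $12F/T$ to $\mathbb R^n$. □

A sum of $K$ functions with Lipschitz constant 1 may have constant $K$, even with random signs. To obtain cancellation, we first smooth the functions. Averaging over scales is used in a similar way for Lipschitz extension in Ref. 15.

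We say that a finite metric space $(Y,d)$ has *exponent* $\nu>0$ iff, for every $0<s\le1/2$, it is covered by at most $s^{-\nu}$ balls of radius $s$. Below, $\sigma_k$ are independent uniform signs.

**Proposition 2.3.** Let $Y$ have exponent $\nu$, let $\kappa:=2\nu+1$, and let $m\ge1$. There are a linear operator $S_m$ and a nonnegative-valued operator $A_m$, acting on functions on $Y$, such that:

(i) $\|S_mf\|_\infty\le\|f\|_\infty$, $\ \|S_mf-f\|_\infty\le\kappa\rho_m\operatorname{Lip}f$, and $\operatorname{Lip}S_mf\le15\kappa\operatorname{Lip}f$;

(ii) if $\delta=d(y,y')$, then

$$|S_mf(y)-S_mf(y')|\le\mathbf 1_{\{\delta>\rho_{m+1}\}}|f(y)-f(y')|+7\delta\,(A_mf(y)+A_mf(y'));$$

(iii) for finitely many fixed functions $f_k$ and every $y$,

$$\mathbb E\Big[A_m\Big(\sum_k\sigma_kf_k\Big)(y)^2\Big]\le\kappa^2\sum_k(\operatorname{Lip}f_k)^2.$$

**Proof.** Let $N$ be the set of centers of a covering by balls of radius $\rho_{m+1}$, with $\#N\le\rho_m^{-2\nu}$. For $u\in N$, put

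$$Z_s(y):=\sum_{v\in N}\exp(-d(y,v)/s),\qquad p_s(y,u):=\exp(-d(y,u)/s)/Z_s(y),$$

and let

$$S^sf(y):=\sum_up_s(y,u)f(u),\qquad A^sf(y):=\frac1s\sum_up_s(y,u)|f(u)-f(y)|.$$

Define $S_m$ and $A_m$ by integrating $S^s$ and $A^s$ against the probability measure $d\mu=ds/(s\log(1/\rho_m))$ on $[\rho_{m+1},\rho_m]$. Differentiating $\log Z_s(y)$ in $s$, we find

$$\int\sum_up_s(y,u)\frac{d(y,u)}s\,d\mu=\frac{\log Z_{\rho_m}(y)-\log Z_{\rho_{m+1}}(y)}{\log(1/\rho_m)}\le\frac{\log\#N+1}{\log(1/\rho_m)}\le\kappa.$$

This gives $A_mf\le\kappa\operatorname{Lip}f$. By the Minkowski inequality, it also gives (iii).

We have $|S^sf-f|\le sA^sf$. Hence, for $s<\delta$,

$$|S^sf(y)-S^sf(y')|\le|f(y)-f(y')|+\delta(A^sf(y)+A^sf(y')).$$

For $s\ge\delta$, we have $|p_s(y',u)/p_s(y,u)-1|\le\exp(2\delta/s)-1\le7\delta/s$, and so

$$|S^sf(y)-S^sf(y')|=\Big|\sum_u(p_s(y',u)-p_s(y,u))(f(u)-f(y))\Big|\le7\delta A^sf(y).$$

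Integration gives (ii). In (i), the first bound holds because $S_m$ is an average. The other two follow from $|S^sf-f|\le\rho_mA^sf$, from (ii), and from $A_mf\le\kappa\operatorname{Lip}f$. □

**Proposition 2.4.** Let $Y$ have exponent $\nu$, and let $h,K$ be positive integers. Let $f_k$, $K\le k<2K$, be 1-Lipschitz functions on $Y$ with $|f_k|\le\rho_{k-1}$. Then, there are nonrandom functions $\hat f_k$ and a random function $W\ge0$ such that

$$\|\hat f_k-f_k\|_\infty\le C_1\rho_{k+2},\qquad\mathbb E[W(y)^2]\le C_1K^{1+2/h},\quad\forall y\in Y,$$

and $G:=\sum_k\sigma_k\hat f_k$ satisfies

$$|G(y)-G(y')|\le d(y,y')(W(y)+W(y')),\qquad\forall y,y'\in Y. \tag{4}$$

Here, $C_1$ depends only on $\nu$ and $h$.

**Proof.** Put $b:=\lceil K^{1/h}\rceil$. For $0\le j\le h$, the *blocks of generation $j$* are the nonempty sets of integers of the form

$$[K+ib^j,K+(i+1)b^j)\cap[K,2K).$$

They form a tree with one root, of generation $h$. Its leaves are the singletons of generation 0, and each block has at most $b$ children.

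For a leaf, let $G_{\{k\}}:=\sigma_kf_k$. For any other block $I$, let

$$m(I):=\max I+2,\qquad H_I:=\sum_{J\text{ child of }I}G_J,\qquad G_I:=S_{m(I)}H_I.$$

At the root, we obtain $G=\sum\sigma_k\hat f_k$, where $\hat f_k$ results from $f_k$ by applying $h$ operators $S_m$ with $m\ge k+2$. Proposition 2.3(i) gives the bound on $\hat f_k-f_k$. It also shows that $H_I$ is a signed sum of $\#I$ fixed functions, each $(15\kappa)^h$-Lipschitz. Put

$$V(y):=\Big(\sum_{I\text{ not a leaf}}A_{m(I)}H_I(y)^2\Big)^{1/2}.$$

By Proposition 2.3(iii), $\mathbb E[V(y)^2]\le h\kappa^2(15\kappa)^{2h}K$.

Fix $y\ne y'$. Put $\delta:=d(y,y')$ and $\gamma_I:=|G_I(y)-G_I(y')|/\delta$, and let $q\ge0$ be the least integer with $\rho_q<\delta$. There are four cases.

(a) If $I$ is a leaf, then $\gamma_I\le1$.

(b) If $\min I>q$, then $|G_I|\le\sum_{k>q}\rho_{k-1}\le2\rho_q$, and so $\gamma_I\le4$.

(c) If $I$ is not a leaf and $\max I<q-3$, then $\delta\le\rho_{m(I)+1}$. Proposition 2.3(ii) gives $\gamma_I\le7(V(y)+V(y'))$.

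(d) Otherwise, $I$ meets $\{q-3,\dots,q\}$, and Proposition 2.3(ii) gives

$$\gamma_I\le7(V(y)+V(y'))+\sum_{J\text{ child of }I}\gamma_J.$$

At most four blocks of each generation fall under (d). Starting from the root and expanding only such blocks, we visit at most $1+4hb$ blocks. Therefore, (4) holds with $W:=(1+4hb)(2+7V)$. Since $b\le2K^{1/h}$, the bound on $W$ follows. □

Combining these propositions, we obtain the necessary condition.

**Theorem 2.1.** Let $n\ge1$, and let $\eta:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ have the Rademacher property. Then, for a.e. $z$ and every $\alpha>1/2$,

$$d_\eta(x,z)=o(\omega_\alpha(\|x-z\|)),\qquad\text{as }x\to z.$$

**Proof.** Call a pair $(z,x)$ of level $k$ *$\alpha$-long* iff $d(x,z)\ge2^kk^\alpha\|x-z\|$. Let $\Omega_\alpha$ be the set of $z\in Q$ which admit $\alpha$-long pairs $(z,x)$ of arbitrarily high level. For large $k$ and $\rho_{k+1}<r\le\rho_k$, the quantities $2^kk^\alpha r$ and $\omega_\alpha(r)$ are comparable. So, it suffices to show that $\Omega_\alpha$ is null for each $\alpha>1/2$. The theorem then follows by letting $\alpha$ decrease to $1/2$ along a sequence.

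Suppose that $\Omega\subseteq\Omega_\alpha$ has outer measure $2w>0$. For every $K_0$, the Vitali covering theorem gives a packing of weight at least $w$, consisting of $\alpha$-long pairs with $z_i\in\Omega$ and levels at least $K_0$. We shall split it into groups and find, for the $j$th group, an $L_j$-Lipschitz function detecting at least $1/24$ of its weight, in such a way that

$$\sum_jL_j\to0,\qquad\text{as }K_0\to\infty. \tag{5}$$

This is impossible. Indeed, for real numbers $c_j$, conditioning on all signs but one gives

$$\Pr\Big[\Big|\sum_j\sigma_jc_j\Big|\ge|c_k|\Big]\ge1/2,\qquad\forall k. \tag{6}$$

Thus, some signed sum of our functions detects weight at least $w/48$, and (5) contradicts Proposition 2.1.

*Step 1: $\alpha=2$.* Take the levels as groups, and use Proposition 2.2 with $M=k^2$. Since $\sum_{k\ge K_0}C_0k^{-2}\to0$, the set $\Omega_2$ is null.

*Step 2: $\alpha>1/2$.* Suppose that $\Omega_\alpha$ is not null. By Step 1 and $d\le1$, there are an integer $c\ge1$ and a set $\Omega\subseteq\Omega_\alpha$ of positive outer measure such that

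$$d(x,z)\le c\|x-z\|^{1/2},\qquad\forall z\in\Omega,\ \forall x\in Q. \tag{7}$$

Take a packing as above. Let $Y$ consist of its points, with points at distance zero identified.

We claim that $Y$ has an exponent $\nu$ depending only on $c$ and $n$. Given $s\le1/2$, put $\rho:=(s/(2c))^2$. Select both points of every pair with $r_i>\rho$, together with a maximal $\rho$-separated set, in the Euclidean sense, of the remaining $z_i$. We have selected at most $C(n)(2c/s)^{2n}$ points. Every other point is within Euclidean distance $2\rho$ of a selected $z_i$, and hence within $d$-distance $s$ of it by (7). This proves the claim.

Fix $h$ with $1/2+1/h<\alpha$. For $K=2^jK_0$, $j\ge0$, the $j$th group consists of the levels $K\le k<2K$. Let $g_k$ be given by Proposition 2.2 with $M=K^\alpha$, and put $L:=C_0K^{-\alpha}$. If $K_0$ is large, then

$$12\rho_k/L\le\rho_{k-1},\qquad LC_1\rho_{k+2}\le\rho_{k+1},\qquad\forall k\ge K.$$

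By the first inequality, Proposition 2.4 applies to $f_k:=g_k/L$. By the second, every pair of level $k$ for which $g_k$ satisfies (3) has

$$L|\hat f_k(x_i)-\hat f_k(z_i)|\ge3r_i-2\rho_{k+1}\ge r_i.$$

By (6), $LG$ detects such a pair with probability at least $1/2$.

Put $R:=(8C_1K^{1+2/h})^{1/2}$, so that $\Pr[W(y)>R]\le1/8$ for each $y$. With probability at least $1/4$, the pair is detected and both of its points lie in $\{W\le R\}$. For some choice of signs, this happens on at least $1/24$ of the weight of the group.

By (4), $LG$ is $2LR$-Lipschitz on $\{W\le R\}$. We extend it from this set to $\mathbb R^n$ and obtain

$$L_j=2C_0(8C_1)^{1/2}(2^jK_0)^{1/2+1/h-\alpha}.$$

These constants satisfy (5), which is the required contradiction. □

## 3. Sharpness of the Exponent

In this section, we construct a metric on the plane from a sequence of expanders. Along horizontal lines, it is Euclidean. Along vertical lines, it has spikes which are large for the metric, but small on average for each single Lipschitz function.

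**Theorem 3.1.** Let $n\ge2$. There is a skew Borel kernel $\eta$ on $\mathbb R^n$ with the Rademacher property such that $\|\eta\|$ is a metric and

$$\limsup_{x\to z}\frac{d_\eta(x,z)}{\omega_{1/2}(\|x-z\|)}=\infty,\qquad\text{for a.e. }z.$$

**Proof.** By Proposition 1.1, it suffices to construct a suitable metric on $\mathbb R^2$. We write its points as $(t,s)$.

*Step 1: Parameters.* For $k\ge1$, take a graph from Theorem 1.3 with vertex set $V_k$, where $\#V_k=1/\rho_{k+1}$. Let $E_k$ be its set of $8\#V_k$ directed edges. Put

$$\ell_k:=\rho_{k+3},\qquad a_k:=2^k\ell_k,\qquad R_0:=1,\qquad R_k:=R_{k-1}/\#E_k=16\cdot8^{-k}\rho_{k+2}.$$

For $k\ge k_0$, let $w_k$ and $r_k$ be powers of 2 within a factor 2 of

$$\ell_k\sqrt k\,\log k\qquad\text{and}\qquad\ell_k/(\sqrt k\,\log\log k),$$

respectively. We fix $k_0\ge3$ so large that $w_{k+1}\le r_k\le w_k/4$ and $w_k\le R_k$ for $k\ge k_0$. Then,

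$$\sum\frac{a_k}{R_k}<\infty,\qquad\sum\frac{a_{k+1}}{w_k}<\infty,\qquad\sum\Big(\frac{\ell_k}{w_k}\Big)^2<\infty,\qquad\sum\frac{r_k}{w_k}=\infty. \tag{8}$$

For $k\ge k_0$, a ball of radius $2^{k-1}$ in the graph has at most $9^{2^{k-1}}\le\#V_k/2$ vertices. By the Hall theorem, a bipartite graph with $N$ vertices on each side and all degrees at least $N/2$ has a perfect matching. Hence, there is a permutation $\iota_k$ of $E_k$ such that the tails of $e$ and $\iota_ke$ are always at distance greater than $2^{k-1}$.

Embed $V_k$ in $(\mathbb R^{V_k},\|\cdot\|_\infty)$ by $\pi_k(u):=\ell_k\min\{\operatorname{dist}(u,\cdot),2^k\}$. For an edge $e$ with tail $u$ and head $v$, let

$$X_k(t,e):=(1-\theta)\pi_k(u)+\theta\pi_k(v),\qquad\theta:=\operatorname{dist}(t/\ell_k,2\mathbb Z).$$

This map is 1-Lipschitz in $t$, and its coordinates lie in $[0,a_k]$. For $k\ge k_0$,

$$\|X_k(t,e)-X_k(t,\iota_ke)\|_\infty\ge(2^{k-1}-2)\ell_k\ge a_k/4. \tag{9}$$

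*Step 2: The metric.* Let $\mathcal I_k$ be the partition of $\mathbb R$ into the intervals $[iR_k,(i+1)R_k)$. Label the children of each interval of $\mathcal I_{k-1}$ bijectively by $E_k$, and let $e_k(s)$ be the label of the interval of $\mathcal I_k$ containing $s$.

For $k\ge k_0$, let $P_k$ be the set of odd multiples of $w_k/2$; for $k<k_0$, let $P_k:=\emptyset$. These sets are disjoint, and we call their points *spikes*. Put $\tilde e_k(s):=\iota_ke_k(s)$ if $s\in P_k$, and $\tilde e_k(s):=e_k(s)$ otherwise.

For $s\ne s'$, let $d_0(s,s'):=a_{k+1}$, where $\mathcal I_k$ is the first partition separating $s$ from $s'$. Since $a_k$ decreases, this defines an ultrametric. Now, let

$$d((t,s),(t',s')):=\max\Big\{|t-t'|,\ d_0(s,s'),\ \sup_k\|X_k(t,\tilde e_k(s))-X_k(t',\tilde e_k(s'))\|_\infty\Big\}.$$

This is a Borel metric, equal to $|t-t'|$ when $s=s'$. It has the following property.

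(P) If $s,s'$ lie in one interval of $\mathcal I_{k-1}$ and $X_j(t,\tilde e_j(s))=X_j(t,\tilde e_j(s'))$ for all $j\le k$, then $d((t,s),(t,s'))\le a_{k+1}$.

In particular, (P) applies to two nonspikes in one interval of $\mathcal I_k$.

*Step 3: The lower bound.* The set $U_k:=\{s:\operatorname{dist}(s,P_k)\le r_k\}$ has period $w_k$ and density $2r_k/w_k$. It is a union of intervals with endpoints in $w_{k+1}\mathbb Z$. Thus, the $U_k$ are independent events on each interval $[i,i+1]$. By (8) and the Borel–Cantelli lemma, a.e. $s$ is a nonspike lying in infinitely many $U_k$.

For such $s$ and $k$, the nearest $p\in P_k$ lies in the same interval of $\mathcal I_k$ as $s$. By (9), $d((t,p),(t,s))\ge a_k/4$ for every $t$. On the other hand, for large $k$,

$$\omega_{1/2}(|p-s|)\le\omega_{1/2}(r_k)\le Cr_k2^k\sqrt k\le C'a_k/\log\log k.$$

So, the upper limit in the statement is infinite a.e.

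*Step 4: A square-summable estimate.* Let $g$ be 1-Lipschitz for $d$. We must show that $S(g)$ has full measure. We work on $[0,1)^2$; the other unit squares are treated in the same way.

By (P), $g(t,\cdot)$ is continuous relative to the nondyadic numbers, and hence measurable. Let $g_k(t,s)$ be its average over the interval of $\mathcal I_k$ containing $s$, and put $D_k:=g_k-g_{k-1}$. Each $g_k$ is 1-Lipschitz in $t$. For a.e. $t$, the functions $\partial_tg_k(t,\cdot)$ form a martingale bounded by 1. By orthogonality,

$$\sum_k\varepsilon_k^2\le1,\qquad\text{where }\varepsilon_k:=\|\partial_tD_k\|_{L^2([0,1)^2)}. \tag{10}$$

We claim that, with an absolute constant $C$,

$$\|D_k\|_{L^1([0,1)^2)}\le C(\ell_k\varepsilon_k+a_{k+1}). \tag{11}$$

Fix $J\in\mathcal I_{k-1}$ and $T=[i\ell_k,(i+1)\ell_k]$. Through the labels, the restriction of $D_k(t,\cdot)$ to $J$ is a function $D(t)$ on $E_k$ of mean zero. Let $\|\cdot\|_2$ refer to the uniform probability measure. Let $t_0$ and $t_1$ be the endpoints of $T$ which are even and odd multiples of $\ell_k$, respectively.

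The point $X_k(t_0,e)$ depends only on the tail $u$ of $e$. By (P), $D(t_0)$ is therefore within $a_{k+1}$ of its average $\varphi(u)$ over the edges with tail $u$. Similarly, $D(t_1)$ is within $a_{k+1}$ of its average $\psi(v)$ over the edges with head $v$. Both $\varphi$ and $\psi$ have mean zero, so Theorem 1.3 gives

$$\|\varphi(u)-\psi(v)\|_2^2\ge\|\varphi\|_2^2+\|\psi\|_2^2-2\lambda_0\|\varphi\|_2\|\psi\|_2\ge(1-\lambda_0)\|\varphi\|_2^2.$$

Thus, $\|D(t_0)\|_2\le C(\|D(t_0)-D(t_1)\|_2+a_{k+1})$. With a larger $C$, it follows that

$$\sup_{t\in T}\|D(t)\|_2\le C\Big(\int_T\|\partial_tD(t)\|_2\,dt+a_{k+1}\Big).$$

We multiply by $\ell_k$, sum over $T$, average over $J$, and use the Cauchy–Schwarz inequality. This gives (11).

*Step 5: The spikes.* Let $p\in P_k$ lie in $I\in\mathcal I_k$, and let $I'$ be the sibling of $I$ with label $\iota_ke_k(p)$. Write $g_k(t,I)$ and $D_k(t,I)$ for the values on $I$. By (P), $|g(t,p)-g_k(t,I')|\le a_{k+1}$. Also, $|g(t,s')-g_k(t,I)|\le a_{k+1}$ for every nonspike $s'\in I$. Hence, for such $s'$,

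$$|g(t,p)-g(t,s')|\le\beta(t,p):=|D_k(t,I)|+|D_k(t,I')|+2a_{k+1}. \tag{12}$$

Each $I$ contains $R_k/w_k$ points of $P_k$, and $I\mapsto I'$ is a bijection. By (11),

$$\int_0^1\sum_{p\in P_k\cap[0,1)}\beta(t,p)\,dt=\frac{2\|D_k\|_{L^1}+2a_{k+1}}{w_k}\le C\Big(\frac{\ell_k}{w_k}\varepsilon_k+\frac{a_{k+1}}{w_k}\Big).$$

By (8) and (10), the right side is summable in $k$. So, $\sum_p\beta(t,p)<\infty$ for a.e. $t$. By the Borel–Cantelli lemma and (8), for a.e. $(t,s)$, the number $s$ is nondyadic and:

(a) $|s-p|\ge\beta(t,p)$ for all but finitely many spikes $p\in[0,1)$;

(b) $\operatorname{dist}(s,R_k\mathbb Z)\ge a_k$ for all large $k$.

Fix such a point. Let $s'\ne s$ be a nonspike, and let $\mathcal I_k$ be the first partition separating it from $s$. If $s'$ is close to $s$, then $k$ is large, and (P) and (b) give

$$|g(t,s')-g(t,s)|\le a_k\le|s'-s|.$$

If $p$ is a spike close to $s$, we let nonspikes $s'$ decrease to $p$ in (12) and use (a). This gives $|g(t,p)-g(t,s)|\le2|p-s|$. Since $g$ is 1-Lipschitz in $t$, we conclude that $(t,s)\in S(g)$. □

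Theorems 2.1 and 3.1 together give the main result.

**Theorem 3.2.** Let $n\ge2$ and $\alpha\in\mathbb R$. Then, (2) holds for every kernel on $\mathbb R^n$ with the Rademacher property iff $\alpha>1/2$. The same equivalence holds within the class of skew Borel kernels whose norm is a metric.

We remark that the Rademacher property depends only on $\|\eta\|$. For the kernel $\|\eta(x,z)\|v$, with $v$ a fixed unit vector, every $L$-Lipschitz function for $d_\eta$ is subinvex in the sense of Ref. 2, with subgradient $-Lv$. For kernels of this form, Theorem 2.1 therefore remains true if differentiability is required only of subinvex functions.

## 4. Continuous Kernels

In this section, we show that continuity of $\eta$ can improve Theorem 2.1 by at most a power of the iterated logarithm.

**Theorem 4.1.** Let $n\ge1$, and let $\omega:(0,1)\to(0,\infty)$ be nondecreasing, with

$$\omega(r)=o\big(r\log(1/r)/\log\log(1/r)\big),\qquad\text{as }r\to0.$$

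There is a continuous skew kernel $\eta$ on $\mathbb R^n$ with the Rademacher property such that $\|\eta\|$ is a metric and

$$\limsup_{x\to z}d_\eta(x,z)/\omega(\|x-z\|)=\infty,\qquad\forall z\in\mathbb R^n.$$

**Proof.** By Proposition 1.1, it suffices to construct a suitable continuous metric on $\mathbb R$.

*Step 1: A curve in a torus.* For an integer $H\ge2$, give $\mathbb T_H:=(\mathbb R/(2H+1)\mathbb Z)^H$ the maximum metric. An *arc* is a segment of length $H$ starting at an integer point in a positive coordinate direction. There are $N_H:=H(2H+1)^H$ arcs, and the endpoints of each are at distance $H$.

The arcs form a directed graph with equal indegrees and outdegrees. It is connected, because $H$ and $2H+1$ are coprime. An Euler circuit gives a continuous $N_H$-periodic curve $\Gamma_H:\mathbb R\to\mathbb T_H$ which traverses one arc on each $[j,j+1]$, and every arc once per period.

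For every Lipschitz $\varphi:\mathbb T_H\to\mathbb R$,

$$\sum_{\text{arcs}}\operatorname{osc}\varphi\le2N_H\operatorname{Lip}\varphi. \tag{13}$$

Indeed, let $\operatorname{Lip}\varphi=1$. Then, $\sum_i|\partial_i\varphi|\le1$ a.e. So, the mean oscillation on a segment of length $H$, with uniformly random starting point and coordinate direction, is at most 1. Moving the starting point to the nearest integer point changes the oscillation by at most 1.

*Step 2: The metric.* For $k\ge2$ and integers $H_k$ to be chosen, put

$$w_k:=H_k^{-2H_k},\qquad\delta_k:=w_k/k^2,\qquad a_k:=2H_k\delta_k,\qquad T_k:=N_{H_k}w_k.$$

Call the intervals $[jw_k,jw_k+\delta_k]$ *$k$-transitions*, and the intervals $[iT_k,(i+1)T_k]$ *$k$-periods*. Let $\tau_k$ be the continuous function which rises from $j$ to $j+1$ on the $j$th $k$-transition as a rescaled Cantor function, and is constant between transitions. Define

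$$F_k:=(\Gamma_{H_k}\circ\tau_k,\ \pi^{-1}\arctan\tau_k):\mathbb R\to\mathbb T_{H_k}\times[-1/2,1/2].$$

We give the target $\delta_k$ times the maximum metric, so its diameter is at most $a_k$. The map $F_k$ is continuous, and it is locally constant outside a closed null set.

Call a $k$-period *good* iff all $F_j$ with $j<k$ are constant on it. As $H_k\to\infty$, we have $a_k\to0$, $T_k\to0$, and $\omega(2w_k)=o(H_kw_k)$. Hence, we can choose $H_k$ inductively so that:

(i) $a_k\le\delta_{k-1}$ for $k\ge3$;

(ii) the $k$-periods which meet $[-k,k]$ and are not good have total length at most $k^{-2}$;

(iii) $\omega(2w_k)\le H_k\delta_k/k$.

Let $d(s,s'):=\sup_k\operatorname{dist}(F_k(s),F_k(s'))$. It is continuous, because $a_k\to0$. It is a metric, because $\tau_k(s)\ne\tau_k(s')$ when $|s-s'|\ge w_k$.

Given $s$, the two points of $w_k\mathbb Z\cap(s,s+2w_k]$ are at $d$-distance at least $H_k\delta_k$. By (iii), one of them, say $s'$, satisfies $d(s',s)\ge(k/2)\,\omega(|s'-s|)$. This proves the assertion on the upper limit.

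*Step 3: Lipschitz functions.* Let $g$ be 1-Lipschitz for $d$. By the McShane theorem, $g=\Phi\circ(F_k)_k$, where $\Phi$ is 1-Lipschitz on the product of the targets with the supremum metric.

Let $\Pi$ be a good $k$-period. Freeze all variables of $\Phi$, except the $k$th torus variable, at their values at the left endpoint of $\Pi$. This gives a $\delta_k$-Lipschitz function $\varphi_\Pi$ on $\mathbb T_{H_k}$. By (i),

$$|g-\varphi_\Pi\circ\Gamma_{H_k}\circ\tau_k|\le\delta_k,\qquad\text{on }\Pi. \tag{14}$$

At the left endpoint of each $k$-transition in $\Pi$, place a mass equal to the oscillation of $\varphi_\Pi$ on the corresponding arc. By (13), the resulting measure $\mu_\Pi$ has mass at most $2T_k/k^2$. By the Hardy–Littlewood maximal inequality, all $s\in\Pi$ outside a set of measure at most $CT_k/k^2$ satisfy

$$\mu_\Pi([s-u,s+u])\le u,\qquad\forall u>0. \tag{15}$$

We have $a_k/T_k\le k^{-2}$ and $\delta_k/w_k=k^{-2}$. By (ii) and the Borel–Cantelli lemma, a.e. $s$ has the following properties for all large $k$:

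(a) it lies in a good $k$-period $\Pi$, at distance greater than $a_k$ from its endpoints;

(b) it is at distance at least $\delta_k$ from all $k$-transitions;

(c) it satisfies (15).

Fix such an $s$, at which moreover every $F_k$ is locally constant. Let $s'\ne s$ be close to $s$. The first $k$ with $F_k(s')\ne F_k(s)$ is then large, and $|g(s')-g(s)|\le a_k$. If $|s'-s|\ge a_k$, the difference quotient is at most 1.

Otherwise, $s'\in\Pi$ by (a), and $|s'-s|\ge\delta_k$ by (b). Every $k$-transition meeting the segment between $s$ and $s'$ has its left endpoint within $2|s'-s|$ of $s$. By (14)–(15),

$$|g(s')-g(s)|\le2\delta_k+2|s'-s|\le4|s'-s|.$$

Hence, $s\in S(g)$, and Proposition 1.1 applies. □

For continuous kernels, and also for arbitrary kernels when $n=1$, the Rademacher property thus implies (2) if $\alpha>1/2$ and does not imply it if $\alpha<-1$. We have not determined the critical exponent in these two cases.
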